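# Sharp Equilibrium Conditions for Quantile Peer Effect Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** I determine when a game with quantile peer effects has a Nash equilibrium. Existing results require the absolute values of the effects to sum to less than one. I show that an equilibrium exists on every network as soon as every sum of effects at consecutive quantile levels is less than one in absolute value. This condition is also necessary, unless the effects are symmetric about the median. Symmetric effects yield an equilibrium on every network at all but countably many scales, however large. The earlier condition is exactly what uniqueness on every network requires, but it can be weakened on a given network. The results extend to general rank-dependent peer effects.

## 1 Introduction

The linear-in-means (LIM) model summarizes an agent's peers by their average outcome (Manski, 1993; Bramoullé et al., 2009). Recent models let a peer's influence depend on where that peer stands in the outcome distribution (Boucher et al., 2024). In the model of Houndetoungan (2025), the $\tau$-quantile of peer outcomes has its own effect $\lambda_\tau$. Proposition 3.1 of that paper establishes that a unique equilibrium exists if $\sum_\tau|\lambda_\tau|<1$. This condition does not allow effects of opposite signs to offset each other. Such effects appear in that paper's estimates, some of which are close to the bound.

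In this paper, I find the exact condition for existence. For quantile levels $\tau_1<\dots<\tau_p$, let
$$\kappa(\lambda)=\max_{1\le j\le k\le p}\left|\lambda_{\tau_j}+\dots+\lambda_{\tau_k}\right|.$$
If $\kappa(\lambda)<1$, then an equilibrium exists on every network, and all equilibria satisfy a bound that does not depend on the network. With alternating signs, this allows $\sum_\tau|\lambda_\tau|$ to be arbitrarily close to $p$.

The harder result is the converse. If $\kappa(\lambda)\ge1$ and $\lambda_\tau\ne\lambda_{1-\tau}$ for some $\tau$, I construct a network that has no equilibrium for an open set of types. Any asymmetry suffices, however small. The exception for symmetric effects is real. For example, the game in which agents respond to four times the median of their peers always has an equilibrium. This fails if the median is replaced by the $0.49$-quantile.

I also show that $\sum_\tau|\lambda_\tau|<1$ is necessary for uniqueness on every network. Existence and uniqueness therefore have different thresholds. On a given network, uniqueness holds under a weaker eigenvalue condition. When agents interact in groups, $\kappa(\lambda)<1$ is enough, and the equilibrium has a closed form.

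This paper adds to the literature on equilibrium conditions in network games (Bramoullé et al., 2014; Naghizadeh and Liu, 2016; Parise and Ozdaglar, 2019) and in piecewise linear econometric models (Gourieroux et al., 1980). I borrow three tools. The symmetric case relies on the theorem of Borsuk (1933). The counterexamples use groups of players as gates of a circuit, an idea familiar from Daskalakis et al. (2009). The sufficiency of the eigenvalue condition is an instance of a homeomorphism criterion of Kojima and Saigal (1979, 1980).

The closest papers are Houndetoungan (2025) and Herstad, Houndetoungan and Shin (2026). The latter assigns an effect $\beta_{k,d}$ to the $k$-th lowest of $d$ peers, and proves existence and uniqueness when $\max_d\sum_k|\beta_{k,d}|<1$. Wang et al. (2026) treat a single quantile with $|\lambda|<1$, and Tchuente (2026) gives a Lipschitz condition for general peer aggregators. All four results are sufficient conditions obtained by contraction. I work in the general model of Herstad et al. (2026), obtain existence without contraction, and prove converses.

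Section 2 describes the models. Section 3 states the equilibrium results, and Section 4 draws their econometric implications. Section 5 concludes. The proofs for Section 3 are in the appendices.

## 2 Quantile and Rank-Dependent Peer Effects

There are $n$ agents in a directed network $\mathbf G$ without self-links. Agent $i$ names $d_i$ peers and chooses an action $y_i\in\mathbb R$. The agent is *isolated* if $d_i=0$. Let $\mathcal T=\{\tau_1<\dots<\tau_p\}\subset[0,1]$, and let $q_{\tau,i}(\mathbf y)$ be the $\tau$-quantile of the actions of $i$'s peers. As in Houndetoungan (2025), I use the linearly interpolated quantile (Type 7 in Hyndman and Fan, 1996) and the utility function
$$U_i=\alpha_iy_i-\tfrac12y_i^2+\sum_{\tau\in\mathcal T}\theta_{\tau,1}\,q_{\tau,i}(\mathbf y)\,y_i-\tfrac12\sum_{\tau\in\mathcal T}\theta_{\tau,2}\big(y_i-q_{\tau,i}(\mathbf y)\big)^2,$$
where $\theta_{\tau,2}\ge0$. The two sums are absent for isolated agents.

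Let $\mu=1/(1+\sum_\tau\theta_{\tau,2})$ and $\lambda_\tau=\mu(\theta_{\tau,1}+\theta_{\tau,2})$. A pure-strategy Nash equilibrium is a solution of
$$y_i=a_i+\sum_{\tau\in\mathcal T}\lambda_\tau\,q_{\tau,i}(\mathbf y),\tag{2.1}$$
where $a_i=\mu\alpha_i$. For isolated agents, the equation is $y_i=a_i$, with $a_i=\alpha_i$. I refer to $a_i$ as the *type* of agent $i$. The vector $\mathbf a$ ranges over all of $\mathbb R^n$.

The *rank-dependent model* of Herstad et al. (2026) is given by a maximal degree $\bar d$ and weights $\beta=(\beta_{k,d})_{1\le k\le d\le\bar d}$. A network is *admissible* if $d_i\le\bar d$ for all $i$. An equilibrium solves
$$y_i=a_i+f_{d_i}\big((y_j)_{j\text{ peer of }i}\big),\qquad f_d(\mathbf x)=\sum_{k=1}^d\beta_{k,d}\,x_{(k)},\tag{2.2}$$
where $x_{(1)}\le\dots\le x_{(d)}$ are the ordered components of $\mathbf x$, and $f_0=0$. The quantile model is the special case in which $\bar d$ is arbitrary and
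$$\beta_{k,d}=\sum_{\tau\in\mathcal T}\lambda_\tau\max\{0,\ 1-|1+\tau(d-1)-k|\}.\tag{2.3}$$

Adapting the terms of Tamer (2003) and Lewbel (2007), I call a model *coherent* if it has at least one equilibrium for every admissible network and type vector. It is *complete* if it always has at most one. The model is *symmetric* if $\beta_{k,d}=\beta_{d+1-k,d}$ for all $k$ and $d$. It is *nonlinear* if $\beta_{k,d}$ varies with $k$ for some $d$.

For $0\le k\le d$, let $b_{k,d}$ be the sum of the weights on the bottom $k$ ranks, and $t_{k,d}$ the sum of the weights on the top $k$ ranks. Define
$$\Lambda_d=\sum_{k=1}^d\beta_{k,d},\qquad L_d=-\min_{0\le k\le d}b_{k,d},\qquad H_d=-\min_{0\le k\le d}t_{k,d},$$
with $\Lambda_0=L_0=H_0=0$. Here, $\Lambda_d$ is the total peer effect. The numbers $L_d\ge0$ and $H_d\ge0$ measure the strongest negative effect exerted jointly by the lowest peers and by the highest peers. Since $t_{k,d}=\Lambda_d-b_{d-k,d}$,
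$$\max_kt_{k,d}=\Lambda_d+L_d\qquad\text{and}\qquad\max_kb_{k,d}=\Lambda_d+H_d.\tag{2.4}$$
It follows that $\kappa_d:=\Lambda_d+L_d+H_d=\max_kb_{k,d}-\min_kb_{k,d}$ is the largest absolute value of a sum of consecutive weights. Finally, let $\bar\beta=\max_d\sum_k|\beta_{k,d}|$.

## 3 Existence and Uniqueness of Equilibrium

### 3.1 Existence

**Assumption 3.1.** $\Lambda_d<1$ for all $d\le\bar d$, and $\ell+h<1$, where
$$\ell=\max_{d\le\bar d}\frac{L_d}{1-\Lambda_d}\qquad\text{and}\qquad h=\max_{d\le\bar d}\frac{H_d}{1-\Lambda_d}.$$

This assumption is implied by the condition $\bar\beta<1$ of Herstad et al. (2026). Indeed, let $N_d$ be the absolute sum of the negative weights at degree $d$. Then $L_d,H_d\le N_d$, whereas $\bar\beta<1$ gives $1-\Lambda_d>2N_d$. Hence $\ell,h<1/2$.

The following proposition is the main result of the paper.

**Proposition 3.1.** *Consider a rank-dependent model $\beta$.*

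*(i) Under Assumption 3.1, the model is coherent. Let $\underline a$ and $\overline a$ be the smallest and largest values of $a_i/(1-\Lambda_{d_i})$. Every equilibrium satisfies*
$$\underline a-hR\le y_i\le\overline a+\ell R\quad\text{for all }i,\qquad\text{where }R=\frac{\overline a-\underline a}{1-\ell-h}.\tag{3.1}$$

*(ii) If the model is not symmetric and Assumption 3.1 fails, then some admissible network has no equilibrium for a nonempty open set of type vectors.*

*(iii) If the model is symmetric, then $c\beta$ is coherent for all but countably many $c\in\mathbb R$. The model $\beta$ itself is coherent if no polynomial with integer coefficients and zero constant term takes the value one at $\beta$.*

*(iv) With or without symmetry, Assumption 3.1 is equivalent to each of the following statements:*

- *(a) $c\beta$ is coherent for every $c\in[0,1]$;*
- *(b) there is a constant $C$ such that every admissible network and type vector have an equilibrium with $\|\mathbf y\|_\infty\le C\|\mathbf a\|_\infty$.*

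By (i) and (ii), an asymmetric model is coherent if and only if Assumption 3.1 holds. Parts (i) and (iii) are proved in Appendix B, and parts (ii) and (iv) in Appendix C.

A contraction argument must control changes in the ranked peer actions, and these changes can have any pattern of signs. Existence only requires control of the ranked actions themselves. These are ordered, so that adjacent weights of opposite signs partly cancel.

The difficulty in (ii) is that explosive feedback does not by itself rule out an equilibrium, as the equation $y=a+2y$ shows. I prove that any asymmetry can be used to build a subnetwork whose output is never negative. When Assumption 3.1 fails, this output can be amplified and fed back. This produces an equation similar to $y=1+2|y|$, which has no solution.

It is not enough to check each degree separately. Suppose that $\beta_{1,1}=0$, $\beta_{\cdot,2}=(-0.6,0.6)$ and $\beta_{\cdot,3}=(0.6,0,-0.6)$. Every $\kappa_d$ is below one, but $\ell+h=1.2$, so the model is not coherent.

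### 3.2 Uniqueness

The known sufficient condition for uniqueness is also necessary.

**Proposition 3.2.** *A nonlinear model is complete if and only if $\bar\beta<1$. If Assumption 3.1 holds and $\bar\beta>1$, then some admissible network with at most $4\bar d$ agents has at least three equilibria for a nonempty open set of type vectors.*

The proof is in Appendix D. Nonlinearity cannot be dropped, because the LIM model is complete for all but countably many values of its parameter.

For the quantile model, let $\|\lambda\|_1=\sum_\tau|\lambda_\tau|$. Call $\lambda$ *symmetric* if $\lambda_\tau=\lambda_{1-\tau}$ for all $\tau$, where $\lambda_\tau=0$ for $\tau\notin\mathcal T$. Propositions 3.1 and 3.2, together with Lemma A.2, give the following classification.

**Corollary 3.1.** *Consider the quantile model (2.1) on all finite directed networks.*

*(i) If $\kappa(\lambda)<1$, the model is coherent.*

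*(ii) If $\kappa(\lambda)\ge1$ and $\lambda$ is not symmetric, the model is not coherent.*

*(iii) If $\lambda$ is symmetric, then $c\lambda$ is coherent for all but countably many $c\in\mathbb R$.*

*(iv) The model is complete if and only if $\|\lambda\|_1<1$.*

Part (i) extends to weighted networks (see Appendix E). The region $\kappa(\lambda)<1$ has volume $p+1$ (see Appendix A), whereas the region $\|\lambda\|_1<1$ has volume $2^p/p!$. The ratio is $7.5$ with four quantile levels and exceeds $38{,}000$ with ten.

**Example 3.1.** Let $\mathcal T=\{0,1\}$ and $\lambda=(-c,c)$ with $c>0$, so that agents respond to the range of their peers' actions. The model is complete if and only if $c<1/2$, and coherent if and only if $c<1$. For $c\ge1$, take two agents of type one who name each other and an isolated agent of type zero. Their equations, $y_1=1+c|y_2|$ and $y_2=1+c|y_1|$, have no solution.

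**Example 3.2.** Let $\mathcal T=\{1/2\}$ and $\lambda=4$. The weights (2.3) are symmetric even integers, so the model is coherent by Proposition 3.1(iii). At any other quantile level, Corollary 3.1(ii) shows that it is not.

### 3.3 Uniqueness on a Given Network

By Proposition 3.2, a weaker condition for uniqueness must involve the network. Fix an admissible network $\mathbf G$. For a strict ranking $\sigma$ of the agents, define the $n\times n$ matrix $\mathbf B_\sigma$ as follows. Its $(i,j)$ entry is $\beta_{k,d_i}$ if $j$ is the $k$-th lowest peer of $i$ under $\sigma$, and zero if $j$ is not a peer of $i$.

**Proposition 3.3.** *The following statements are equivalent.*

*(a) No matrix $\mathbf B_\sigma$ has a real eigenvalue greater than or equal to one.*

*(b) For all $c\in[0,1]$ and all $\mathbf a$, the model $c\beta$ has exactly one equilibrium on $\mathbf G$.*

The absolute row sums of $\mathbf B_\sigma$ are at most $\bar\beta$. Proposition 3.3 therefore contains Proposition 3.1 of Houndetoungan (2025) and Proposition 1 of Herstad et al. (2026). It places no restriction on negative or complex eigenvalues.

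The answer is explicit for group interactions, where each agent names all other members of the group.

**Proposition 3.4.** *A group of $d+1\ge2$ agents has exactly one equilibrium for every $\mathbf a$ if and only if $\Lambda_d\ne1$ and the numbers $1+\beta_{k,d}$ are either all positive or all negative. In the positive case, label the agents so that $a_1\le\dots\le a_{d+1}$. The equilibrium is then*
$$y_{k+1}-y_k=\frac{a_{k+1}-a_k}{1+\beta_{k,d}},\qquad(1-\Lambda_d)\,y_1=a_1+\sum_{k=1}^dt_{d+1-k,d}\,(y_{k+1}-y_k).\tag{3.2}$$

Assumption 3.1 implies $\kappa_d<1$, and hence $\Lambda_d<1$ and $\beta_{k,d}>-1$. In groups, it therefore guarantees uniqueness as well as existence. Both propositions are proved in Appendix D.

## 4 Identification and Empirical Implications

Houndetoungan (2025, Proposition 4.1) establishes identification under $\|\lambda\|_1<1$. Proposition 3.1 allows the same argument to be used on the larger parameter space.

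Suppose that the data consist of independent and identically distributed subnetworks of bounded size. Let $\alpha_i=c_s+\boldsymbol x_i'\boldsymbol\gamma_1+\bar{\boldsymbol x}_i'\boldsymbol\gamma_2+\varepsilon_i$. Here, $c_s$ is a subnetwork effect, and the vector $\bar{\boldsymbol x}_i$ of peer characteristics is zero for isolated agents. Demeaning separately among the isolated and the non-isolated agents of a subnetwork gives
$$\mathbf y^{iso}=\mathbf X^{iso}\boldsymbol\gamma_1+\boldsymbol\varepsilon^{iso},\qquad\mathbf y^{niso}=\mathbf V\,(\lambda',\ \mu\boldsymbol\gamma_1',\ \mu\boldsymbol\gamma_2')'+\mu\,\boldsymbol\varepsilon^{niso},\tag{4.1}$$
where $\mathbf V$ collects the demeaned peer quantiles, own characteristics and peer characteristics. Let $\mathbf Z$ be a matrix of instruments.

**Proposition 4.1.** *Let $\kappa(\lambda)<1$, and let $\mathbf y$ be any random vector that is almost surely an equilibrium. Assume that:*

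- *types, covariates, errors and instruments have finite second moments;*
- *$\mathbb E(\mathbf X^{iso\prime}\boldsymbol\varepsilon^{iso})=0$ and $\mathbb E(\mathbf Z'\boldsymbol\varepsilon^{niso})=0$;*
- *$\mathbb E(\mathbf X^{iso\prime}\mathbf X^{iso})$ and $\mathbb E(\mathbf Z'\mathbf V)$ have full column rank, and $\boldsymbol\gamma_1\ne0$.*

*Then $\lambda$, $\mu$, $\boldsymbol\gamma_1$ and $\boldsymbol\gamma_2$ are identified.*

*Proof.* By (3.1), $\mathbf y$ and $\mathbf V$ have finite second moments, however the equilibrium is selected. Equations (4.1) hold at every equilibrium. The moment and rank conditions thus determine $\boldsymbol\gamma_1$ and $(\lambda,\mu\boldsymbol\gamma_1,\mu\boldsymbol\gamma_2)$. As $\boldsymbol\gamma_1\ne0$ and $\mu>0$, they also determine $\mu$ and $\boldsymbol\gamma_2$. ∎

The gap between the two thresholds is relevant to the Add Health estimates of Houndetoungan (2025), which use four equally spaced levels.

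| Outcome | Estimate of $\lambda$ | $\lVert\lambda\rVert_1$ | $\kappa(\lambda)$ |
|---|---|---|---|
| GPA | $(0.089,\ 0.119,\ 0.644,\ -0.102)$ | 0.954 | 0.852 |
| Smoking | $(-0.102,\ 0.368,\ 0.374,\ 0.116)$ | 0.960 | 0.858 |

For both outcomes, scaling the effects up by 5% produces multiple equilibria on some networks. Existence on every network survives an increase of 16%. Between the two thresholds, Proposition 4.1 still applies, but counterfactuals such as key player rankings may depend on the equilibrium that is selected.

## 5 Conclusion

Existence in quantile peer effect models is governed by sums of consecutive effects, while uniqueness is governed by the sum of their absolute values. The second threshold is exact for every quantile model. The first is exact for every model that is not symmetric about the median.

Two questions remain open. For symmetric models that violate Assumption 3.1, I confine nonexistence to countably many scales, but I do not list these scales. In addition, my counterexamples use directed links, so the thresholds for undirected networks could be higher.

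# Appendices

## A Sample Quantiles and Rank Weights

**Lemma A.1.** *If $\mathbf x\in[m,M]^d$, then*
$$\Lambda_dm-H_d(M-m)\le f_d(\mathbf x)\le\Lambda_dM+L_d(M-m).$$

*Proof.* Set $x_{(d+1)}=M$. Summation by parts gives
$$f_d(\mathbf x)=\Lambda_dM-\sum_{k=1}^db_{k,d}\,(x_{(k+1)}-x_{(k)}).$$
The spacings are nonnegative and sum to at most $M-m$. Since $-b_{k,d}\le L_d$ and $L_d\ge0$, the upper bound follows. Applying it to $-\mathbf x$, with the weights in reverse order, gives the lower bound. ∎

For the quantile model, let $S_0=0$ and $S_j=\lambda_{\tau_1}+\dots+\lambda_{\tau_j}$. Define $\Lambda=S_p$, $L=-\min_jS_j$ and $H=\max_jS_j-\Lambda$. Then
$$\kappa(\lambda)=\max_jS_j-\min_jS_j=\Lambda+L+H.$$

**Lemma A.2.** *Let $\beta$ be given by (2.3), with $\lambda\ne0$.*

*(i) For every $d\ge1$, we have $\Lambda_d=\Lambda$, $L_d\le L$, $H_d\le H$ and $\sum_k|\beta_{k,d}|\le\|\lambda\|_1$. If $\lambda$ is symmetric, so is $\beta$.*

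*(ii) For all large $d$, these inequalities are equalities. Moreover, $\beta_{\cdot,d}$ is not constant, and it is symmetric only if $\lambda$ is.*

*In particular, Assumption 3.1 holds for every $\bar d$ if $\kappa(\lambda)<1$, and it fails for all large $\bar d$ otherwise.*

*Proof.* In (2.3), each level $\tau$ spreads a unit mass over at most two adjacent ranks. This gives $\Lambda_d=\Lambda$ and the bound on $\sum_k|\beta_{k,d}|$. The mass on the bottom $k$ ranks is
$$w_k(\tau)=\min\{1,\max\{0,k-\tau(d-1)\}\},$$
which is nonincreasing in $\tau$. Hence
$$b_{k,d}=\int_0^1\sum_{j:\,w_k(\tau_j)>u}\lambda_{\tau_j}\,du$$
is an average of the $S_j$. By (2.4), this implies $L_d\le L$ and $H_d\le H$. Reversing the ranks in (2.3) amounts to replacing $\tau$ with $1-\tau$, which completes (i).

For large $d$, distinct levels in $\mathcal T\cup(1-\mathcal T)$ use disjoint sets of ranks, and some rank is not used at all. Every $S_j$ is then equal to some $b_{k,d}$, and each $\lambda_\tau$ is the sum of the weights on the ranks used by $\tau$. This gives (ii). ∎

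To compute the volume of $\{\kappa(\lambda)<1\}$, split this set according to the index $j\in\{0,\dots,p\}$ that minimizes $S_j$. The map $\lambda\mapsto(S_i-S_j)_{i\ne j}$ has determinant $\pm1$ and sends the $j$-th piece onto $[0,1)^p$. The volume is therefore $p+1$.

## B Existence of Equilibrium

Write (2.2) as $\mathbf y=\mathbf a+T(\mathbf y)$, and let $F(\mathbf y)=\mathbf y-T(\mathbf y)$. Equilibria are the solutions of $F(\mathbf y)=\mathbf a$. The map $F$ is continuous and positively homogeneous. It coincides with $\mathbf I-\mathbf B_\sigma$ on the closed cone $C_\sigma$ of profiles that are weakly ordered according to $\sigma$.

I use the Brouwer degree $\deg(F,U,\mathbf a)$, which is defined for a bounded open set $U$ when $\mathbf a\notin F(\partial U)$. It has the following properties (Deimling, 1985, Chapter 1).

- **(D1)** It equals one for the identity map if $\mathbf a\in U$. If it is nonzero, then $\mathbf a\in F(U)$.
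- **(D2)** It is constant under continuous deformations of $(F,\mathbf a)$ that keep $\mathbf a\notin F(\partial U)$.
- **(D3)** It is additive over disjoint open subsets of $U$ that together contain all solutions in $U$.
- **(D4)** If $F$ is linear and invertible near each solution in $U$, it is the sum of the signs of the corresponding determinants.
- **(D5)** (Borsuk's theorem.) It is odd if $F$ is odd, $\mathbf a=0$, and $U$ is a ball centered at zero.

Call $F$ *proper* if $F(\mathbf y)\ne0$ for all $\mathbf y\ne0$. Homogeneity then gives $\|F(\mathbf y)\|\ge\epsilon\|\mathbf y\|$ for some $\epsilon>0$. By (D2), the degree on sufficiently large balls centered at zero does not depend on $\mathbf a$. I denote it by $\deg F$. By (D1) and (D2),
$$\deg F=1\quad\text{if }\mathbf y\mapsto\mathbf y-cT(\mathbf y)\text{ is proper for every }c\in[0,1].\tag{B.1}$$

**Proof of Proposition 3.1(i).** Let $\mathbf y\in[m,M]^n$. Lemma A.1 and the definitions of $\ell$ and $h$ give
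$$a_i+T_i(\mathbf y)-M\le(1-\Lambda_{d_i})\big[\overline a+\ell(M-m)-M\big],\tag{B.2}$$
$$a_i+T_i(\mathbf y)-m\ge(1-\Lambda_{d_i})\big[\underline a-h(M-m)-m\big].\tag{B.3}$$
These inequalities also hold for isolated agents.

Take $M=\overline a+\ell R$ and $m=\underline a-hR$. Then $M-m=R$, and both brackets vanish. The continuous map $\mathbf a+T$ thus sends $[m,M]^n$ into itself, and it has a fixed point by Brouwer's theorem.

Now let $\mathbf y$ be any equilibrium, and take $M=\max_iy_i$ and $m=\min_iy_i$. Apply (B.2) to an agent who plays $M$, and (B.3) to an agent who plays $m$. This yields
$$M\le\overline a+\ell(M-m)\qquad\text{and}\qquad m\ge\underline a-h(M-m).$$
Subtracting gives $M-m\le R$, and (3.1) follows. ∎

Assumption 3.1 is preserved when $\beta$ is multiplied by $c\in[0,1]$, because $c\Lambda_d<1$ and $c/(1-c\Lambda_d)\le1/(1-\Lambda_d)$. By (3.1) with $\mathbf a=0$, all maps in (B.1) are then proper. Thus, $\deg F=1$ under Assumption 3.1.

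**Proof of Proposition 3.1(iii).** Changing the sign of $\mathbf x$ reverses the ranks. Symmetry therefore implies $f_d(-\mathbf x)=-f_d(\mathbf x)$, so that $F$ is odd. If every matrix $\mathbf I-\mathbf B_\sigma$ is invertible, then $F$ is proper. By (D5), $\deg F$ is odd, and by (D1), an equilibrium exists for every $\mathbf a$.

Now, $\det(\mathbf I-\mathbf B_\sigma)=1-P(\beta)$, where $P$ is a polynomial with integer coefficients and zero constant term. This proves the second claim. Likewise, $c\mapsto\det(\mathbf I-c\mathbf B_\sigma)$ is a nonzero polynomial. There are countably many networks and rankings, which proves the first claim. ∎

## C Nonexistence of Equilibrium

### C.1 Circuits

For $1\le d\le\bar d$ and $0\le k\le d$, let $g_{k,d}(x,y)$ be the value of $f_d$ when $k$ arguments equal $x$ and the others equal $y$:
$$g_{k,d}(x,y)=\begin{cases}\Lambda_dy+t_{k,d}\,(x-y)&\text{if }x\ge y,\\ \Lambda_dy+b_{k,d}\,(x-y)&\text{if }x\le y.\end{cases}\tag{C.1}$$

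I build networks from *classes*. A class is a set of at least $\bar d$ agents with a common type $a$. There are three kinds.

- An *isolated class* consists of isolated agents.
- A *plain class* is attached to two other classes $X$ and $Y$, which may coincide. All its members name the same $d$ distinct agents: $k$ in $X$ and $d-k$ in $Y$.
- A *clique class* is attached to one other class $Y$, and is used only if $\kappa_d<1$. It consists of $\bar d$ cliques of $k+1$ agents. Each member names the other $k$ members of their clique and the same $d-k$ agents in $Y$.

In any equilibrium, all members of a class play the same action. This is immediate for the first two kinds. For the third, observe that if $r$ equal arguments of $f_d$ move together, then $f_d$ changes piecewise linearly. Each slope is a sum of $r$ consecutive weights, and so is at most $\kappa_d$ in absolute value. Taking $r=1$, two members of one clique satisfy $|y_i-y_j|\le\kappa_d|y_i-y_j|$, so that $y_i=y_j$. Taking $r=k$, their common action is the unique fixed point of a contraction, which is the same for all cliques in the class.

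Suppose that $X$ plays $x$ and $Y$ plays $y$. A plain class then plays $a+g_{k,d}(x,y)$. A clique class plays the unique solution $u$ of $u=a+g_{k,d}(u,y)$. For every kind of class, the action is strictly increasing in $a$.

A *circuit* is a finite list of classes of type zero. Each is attached only to earlier classes in the list or to external *input classes*. I define two sets of functions on $\mathbb R$.

- $\psi\in\mathcal P_1$ if there is a circuit with one input whose last class, the *output*, plays $\psi(z)$ whenever the input plays $z$.
- $\psi\in\mathcal P_2$ if there is a circuit with two inputs and two distinct *output* classes, whose actions satisfy $x'-y'=\psi(x-y)$ whenever the inputs play $x$ and $y$. No class of the circuit may be attached to an output.

These functions are positively homogeneous. Each is thus described by its *slopes* $(s_+,s_-)=(\psi(1),-\psi(-1))$ on the positive and negative half-lines. The two sets have the following properties.

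- **(P1)** Each is closed under composition, by placing circuits in series.
- **(P2)** If $\psi\in\mathcal P_2$, then $-\psi$ and $z\mapsto\psi(-z)$ are in $\mathcal P_2$, by swapping the outputs or the inputs.
- **(P3)** Every linear function in $\mathcal P_1$ is in $\mathcal P_2$, by applying one copy of its circuit to each input.

**Lemma C.1.** *If some $\psi\in\mathcal P_1\cup\mathcal P_2$ satisfies $(s_+-1)(s_--1)\le0$, then the model is not coherent.*

*Proof.* The hypothesis means that either $\psi(z)\ge z$ for all $z$, or $\psi(z)\le z$ for all $z$. Consider the first case. Take two copies of the circuit, and use the outputs of each as the inputs of the other. This gives an admissible network without self-links. Change the type of the first output of the second copy to one.

Suppose that an equilibrium exists. Let $z_1$ and $z_2$ be the input actions of the two copies or, for $\mathcal P_2$, the differences between their input actions. Then $z_2=\psi(z_1)\ge z_1$ and $z_1>\psi(z_2)\ge z_2$, which is a contradiction. In the second case, use the type $-1$ and reverse the inequalities. ∎

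### C.2 A Circuit with Nonnegative Output

**Lemma C.2.** *If the model is not symmetric, then $\mathcal P_2$ contains a function $\zeta\ge0$ with $\zeta(1)>0$.*

*Proof.* By asymmetry, $t_{k,d}\ne b_{k,d}$ for some $k$ and $d$. I drop these subscripts and write $t$, $b$, $\Lambda$ and $g$.

Consider circuits of plain classes that all use $g$ and are arranged in layers. The first layer is attached to the inputs, and each later layer is attached to the preceding one. Since $g(x+w,y+w)=g(x,y)+\Lambda w$, a common shift of the inputs moves all classes in a layer by the same amount. The difference between two classes in the last layer therefore defines a function in $\mathcal P_2$, which can be computed at the inputs $(z,0)$.

At these inputs, every layer can be given a class that plays $g(0,0)=0$. If a class in one layer plays $u$, then classes in the next layer can play
$$\phi(u)=g(u,0),\qquad\chi(u)=g(0,u),\qquad\Lambda u=g(u,u).$$
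By (C.1), $\phi$ has slopes $(t,b)$ and $\chi$ has slopes $(\Lambda-b,\Lambda-t)$. By (P2), it suffices to find a nonzero $\psi\in\mathcal P_2$ with $\psi(1)\psi(-1)\ge0$. There are four cases.

*Case 1: $tb\le0$ or $(\Lambda-t)(\Lambda-b)\le0$.* Take $\psi=\phi$ or $\psi=\chi$, respectively. Neither function is zero, since $t\ne b$.

In the remaining cases, $\phi$ and $\chi$ are strictly monotone.

*Case 2: both are decreasing.* Then $\Lambda=t+(\Lambda-t)<0$. Two layers give
$$\psi(z)=\phi(\Lambda z)-\Lambda\phi(z)=\Lambda(b-t)|z|.$$

*Case 3: one is increasing and the other is decreasing.* Replacing $k$ with $d-k$ swaps $\phi$ and $\chi$, so I may assume that $\phi$ is increasing. Two layers give $\psi=\phi\circ\chi-\chi\circ\phi$, for which
$$\psi(1)=(\Lambda-b)(b-t)\qquad\text{and}\qquad\psi(-1)=(\Lambda-t)(b-t).$$
These numbers are nonzero and have the same sign.

*Case 4: both are increasing.* Then $t$ and $b$ lie in $(0,\Lambda)$. Let the second layer play
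$$x_1=0,\qquad x_2=\phi(\phi(z)),\qquad x_3=g(\phi(z),\Lambda z),\qquad x_4=\Lambda^2z.$$
A third layer gives $\psi(z)=g(x_4,x_1)-g(x_3,x_2)$.

At $z=1$, we have $x_2=t^2$ and $x_3=\Lambda^2-b(\Lambda-t)$. Thus, $x_3-x_2=(\Lambda-t)(\Lambda+t-b)>0$ and $x_4>x_1$, so that
$$\psi(1)=t(x_4-x_3)-(\Lambda-t)x_2=t(\Lambda-t)(b-t).$$
At $z=-1$, we have $x_2=-b^2$ and $x_3=-\Lambda^2+t(\Lambda-b)$. Thus, $x_2-x_3=(\Lambda-b)(\Lambda+b-t)>0$ and $x_4<x_1$, so that
$$\psi(-1)=b(x_4-x_3)-(\Lambda-b)x_2=b(\Lambda-b)(b-t).$$
Again, the two values are nonzero and have the same sign. ∎

### C.3 An Amplifying Circuit

**Lemma C.3.** *If Assumption 3.1 fails, then one of the following holds.*

*(A) There are degrees $d,e\ge1$ with $\Lambda_d=\Lambda_e$ and $K:=\Lambda_d+L_d+H_e\ge1$. Some $A\in\mathcal P_2$ satisfies $A(1)=K$.*

*(B) Every $\kappa_d$ is less than one, $\ell,h\in(0,1)$, and $K:=\dfrac{\ell h}{(1-\ell)(1-h)}\ge1$. Some $A\in\mathcal P_1$ satisfies $A(1)=K$. In addition, $\mathcal P_1$ contains $z\mapsto\delta z$ for some $\delta\in(0,1)$.*

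*Proof.* Suppose that degrees $d$ and $e$ as in (A) exist. By (2.4) and the definition of $H_e$, there are $k$ and $k'$ with $t_{k,d}=\Lambda_d+L_d$ and $t_{k',e}=-H_e$. Since $\Lambda_d=\Lambda_e$, the difference $g_{k,d}(x,y)-g_{k',e}(x,y)$ depends only on $x-y$. It equals $K(x-y)$ for $x\ge y$, which gives (A).

Suppose now that no such degrees exist. Taking $d=e$ shows that $\kappa_d<1$ for all $d$. Hence $|\Lambda_d|<1$, $\ell<1$ and $h<1$. As Assumption 3.1 fails, we have $\ell+h\ge1$. It follows that $\ell,h\in(0,1)$ and $K\ge1$.

Let $d$ and $e$ attain the maxima that define $\ell$ and $h$. Then $\Lambda_d\ne\Lambda_e$, since otherwise this pair would satisfy (A). One of the two totals is therefore nonzero. Two plain classes in series multiply their input by its square $\delta\in(0,1)$.

Choose $k$ with $t_{k,d}=\Lambda_d+L_d$. For $u\ge y$, the equation $u=g_{k,d}(u,y)$ reads $u=\ell(u-y)$. If $y\le0$, it is solved by $u=-\ell y/(1-\ell)\ge y$. This is therefore the action of the corresponding clique class.

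Similarly, choose $k'$ with $b_{k',e}=\Lambda_e+H_e$. For $u\le y$, the equation $u=g_{k',e}(u,y)$ reads $u=h(u-y)$. If $y\ge0$, the corresponding clique class plays $u=-hy/(1-h)\le y$.

The second clique class followed by the first sends $1$ to $K$, which gives (B). ∎

### C.4 Proof of Proposition 3.1(ii) and (iv)

**Part (ii).** Take $A$ and $K$ from Lemma C.3, and let $A^m$ denote the $m$-th iterate of $A$. If $K=1$, then Lemma C.1 applies to $A$. Assume that $K>1$.

Suppose first that $A\in\mathcal P_2$, and take $\zeta$ from Lemma C.2. Since $\zeta\ge0$, we have $A^m\circ\zeta=K^m\zeta$. For large $m$, this function has $s_+\ge1$ and $s_-\le0$, so Lemma C.1 applies.

By (P3), the only remaining possibility is case (B), with $A$ having slopes $(K,K')$ and $K'\ne K$. If $K'\le1$, then Lemma C.1 applies to $A$. If $K'>1$, choose positive integers $j$ and $m$ such that $(j/m)\log(1/\delta)$ lies between $\log K$ and $\log K'$. The function $\delta^jA^m$ is in $\mathcal P_1$, and its slopes $\delta^jK^m$ and $\delta^j(K')^m$ lie on opposite sides of one. Lemma C.1 applies again.

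In every case, there is an admissible network for which $F$ is not onto. The range of $F$ is the finite union of the polyhedral cones $(\mathbf I-\mathbf B_\sigma)C_\sigma$, and hence is closed. Its complement is the required open set. ∎

**Part (iv).** Assumption 3.1 implies (a) and (b), by part (i) and the observation that follows its proof. Suppose that the assumption fails, and take $A$ and $K$ from Lemma C.3.

If $K=1$, then (b) fails by Lemma C.1. If $K>1$, attach the circuit for $A^m$ to an isolated input class of type one and, in case (A), to a second one of type zero. Then $\|\mathbf a\|_\infty=1$, while every equilibrium satisfies $\|\mathbf y\|_\infty\ge K^m/2$. Since $m$ is arbitrary, (b) fails.

The weights that satisfy Assumption 3.1 form an open set containing zero. There is thus a smallest $c^*\in(0,1]$ such that $c^*\beta$ violates the assumption. Apply Lemma C.3 to $c^*\beta$.

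In case (A), each model $c\beta$ with $0\le c<c^*$ satisfies $\Lambda_d+L_d+H_e<1$ for the same pair of degrees. By continuity, $K=1$. In case (B), all totals of $c^*\beta$ are below one, so $\ell+h$ is continuous in $c$ at $c^*$. Hence $\ell+h=1$ at $c^*$, and again $K=1$. By Lemma C.1, $c^*\beta$ is not coherent, so (a) fails. ∎

## D Uniqueness of Equilibrium

For a given network, let $\mathcal H$ be a finite union of hyperplanes that contains $F(\partial C_\sigma)$ for every $\sigma$, and contains $F(C_\sigma)$ whenever $\mathbf I-\mathbf B_\sigma$ is singular. Property (D4) applies to every $\mathbf a\notin\mathcal H$.

**Proof of Proposition 3.2.** The sufficiency of $\bar\beta<1$ is Proposition 1 of Herstad et al. (2026). It also follows from Proposition 3.3. Assume that $\bar\beta\ge1$. Let $d$ attain $\bar\beta$, and choose $\xi_k\in\{-1,1\}$ with $\xi_k\beta_{k,d}=|\beta_{k,d}|$.

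*Step 1: a set of increments that reproduces itself.* Say that a set $\Delta\subset\mathbb R$ *generates* a number $v$ if
$$f_e(\mathbf x+\boldsymbol\eta)-f_e(\mathbf x)=v\quad\text{for some }1\le e\le\bar d,\ \mathbf x\in\mathbb R^e,\ \boldsymbol\eta\in\Delta^e.\tag{D.1}$$
I claim that, for large $J$, the set $\Delta=\{0\}\cup\{\pm\bar\beta^j:0\le j\le J\}$ generates each of its elements.

Zero is generated by $\boldsymbol\eta=0$. Next, take $e=d$ and $\eta_k=\pm\bar\beta^j\xi_k$. Let $\mathbf x$ be increasing, with gaps so large that adding $\boldsymbol\eta$ does not change the ranks. This generates $\pm\bar\beta^{j+1}$, which proves the claim if $\bar\beta=1$.

If $\bar\beta>1$, it remains to generate $\pm1$. By nonlinearity, $\omega=|\beta_{k,e}-\beta_{k',e}|>0$ for some $e$, $k$ and $k'$. Choose $J$ with $\omega\bar\beta^J\ge1$, and let $\boldsymbol\eta=(\bar\beta^J,-\bar\beta^J,0,\dots,0)$. Take $\mathbf x$ with widely spaced components, the first two of which have ranks $(k,k')$ or $(k',k)$. The left-hand side of (D.1) then takes the two values $\pm\omega\bar\beta^J$. As it is continuous in $\mathbf x\in\mathbb R^e$, it also takes the values $\pm1$.

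*Step 2: a network with two equilibria.* For each $v\in\Delta$, fix $(e^v,\mathbf x^v,\boldsymbol\eta^v)$ satisfying (D.1). Let $\mathcal X$ be the finite set of all components of the vectors $\mathbf x^v$. The agents are the tuples
$$(r,k,x,v)\in\{0,1\}\times\{1,\dots,\bar d\}\times\mathcal X\times\Delta.$$
Agent $(r,k,x,v)$ names the distinct agents $(1-r,j,x^v_j,\eta^v_j)$ for $j=1,\dots,e^v$. Let this agent play $x$ in the profile $\mathbf y$, and $x+v$ in the profile $\tilde{\mathbf y}$. By (D.1), $T(\tilde{\mathbf y})-T(\mathbf y)=\tilde{\mathbf y}-\mathbf y\ne0$. Both profiles are therefore equilibria for $\mathbf a=F(\mathbf y)$.

*Step 3: three equilibria.* Suppose that Assumption 3.1 holds and $\bar\beta>1$. Take the $4d$ agents $(r,k,s)\in\{0,1\}\times\{1,\dots,d\}\times\{-1,1\}$. Agent $(r,k,s)$ names $(1-r,j,s\xi_j)$ for $j=1,\dots,d$. Let $\sigma$ rank agents with a smaller second coordinate lower. Then
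$$(\mathbf B_\sigma\mathbf y)_{(r,k,s)}=\sum_{j=1}^d\beta_{j,d}\,y_{(1-r,j,s\xi_j)}.$$
The range of $\mathbf B_\sigma$ lies in the four-dimensional space of profiles that do not depend on $k$. This space is spanned by the profiles $1$, $(-1)^r$, $s$ and $(-1)^rs$. They are eigenvectors, with eigenvalues $\Lambda_d$, $-\Lambda_d$, $\bar\beta$ and $-\bar\beta$. Since $|\Lambda_d|\le\kappa_d<1$,
$$\det(\mathbf I-\mathbf B_\sigma)=(1-\Lambda_d^2)(1-\bar\beta^2)<0.$$

The set $F(\operatorname{int}C_\sigma)\setminus\mathcal H$ is nonempty and open. For $\mathbf a$ in this set, one equilibrium contributes $-1$ to the sum in (D4). As $\deg F=1$, there are at least two other equilibria. ∎

**Proof of Proposition 3.3.** Suppose that $\mathbf B_\sigma$ has a real eigenvalue $\nu\ge1$, and let $c=1/\nu$. The map $\mathbf y-cT(\mathbf y)$ is constant along a short segment in the interior of $C_\sigma$, in the direction of an eigenvector. Thus, (b) fails.

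The converse is of the type studied by Kojima and Saigal (1979, 1980); I include a proof for completeness. Condition (a) is preserved when $\beta$ is multiplied by $c\in[0,1]$, so it suffices to treat $c=1$. Under (a), $\det(\mathbf I-c\mathbf B_\sigma)$ does not vanish on $[0,1]$, and hence is positive there. By (B.1), $\deg F=1$.

Fix $\mathbf a$. Each cone $C_\sigma$ contains at most one solution, so there are finitely many solutions. Surround them by open balls with disjoint closures, and let $U$ be the ball around a solution $\mathbf y$. Since all pieces of $F$ are invertible, $F^{-1}(\mathcal H)$ lies in finitely many hyperplanes. There are thus points $\tilde{\mathbf y}$ arbitrarily close to $\mathbf y$ with $F(\tilde{\mathbf y})\notin\mathcal H$. By (D2) and (D4),
$$\deg(F,U,\mathbf a)=\deg(F,U,F(\tilde{\mathbf y}))\ge1.$$
By (D3), these degrees sum to one. There is therefore exactly one solution. ∎

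**Proof of Proposition 3.4.** Consider a profile labeled so that $y_1\le\dots\le y_{d+1}$. Agents $k$ and $k+1$ face the same ranked peer actions, except at rank $k$. At that rank, agent $k$ faces $y_{k+1}$ and agent $k+1$ faces $y_k$. The equilibrium conditions are thus equivalent to
$$(1+\beta_{k,d})(y_{k+1}-y_k)=a_{k+1}-a_k,\qquad k=1,\dots,d,\tag{D.2}$$
together with the equation of agent 1, which is the second equation in (3.2).

Suppose that $\Lambda_d\ne1$ and that all $1+\beta_{k,d}$ are positive. By (D.2), actions are ordered as types are, with the same ties. Hence (3.2) is the only candidate, and it satisfies all the conditions. If all $1+\beta_{k,d}$ are negative, the same argument applies with the types in decreasing order.

Conversely, if $\Lambda_d=1$, every constant profile is an equilibrium for $\mathbf a=0$. If the numbers $1+\beta_{k,d}$ are neither all positive nor all negative, choose nonnegative spacings, not all zero, such that
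$$\sum_k(1+\beta_{k,d})(y_{k+1}-y_k)=0.$$
Then $\mathbf a=F(\mathbf y)$ satisfies $a_1=a_{d+1}$, while $y_1<y_{d+1}$. Swapping the actions of these two agents gives a second equilibrium. ∎

## E Weighted Networks

Corollary 3.1(i) holds for any definition of $q_{\tau,i}$ that is continuous in $\mathbf y$, nondecreasing in $\tau$, and between the smallest and largest peer actions. To see this, apply Lemma A.1 to the ordered vector $(q_{\tau_1,i},\dots,q_{\tau_p,i})$ with weights $\lambda$. This gives (B.2) and (B.3), with $\ell=L/(1-\Lambda)$ and $h=H/(1-\Lambda)$. The rest of the proof is unchanged.

With link weights $g_{ij}\ge0$, one such definition is
$$q_{\tau,i}(\mathbf y)=\min_S\ \max_{j\in S}\ y_j,$$
where $S$ ranges over the nonempty sets of peers that carry at least a share $\tau$ of agent $i$'s total weight.

Continuity cannot be omitted. It fails for the interpolated weighted quantile in the Online Appendix of Houndetoungan (2025). Take $\mathcal T=\{1/2\}$ and $0<|\lambda|<1$. Agent 1 has type zero and names agents 2, 3 and 4 with weights 1, 3 and 3. Agents 3 and 4 are isolated and play 0 and 3. That interpolation rule gives
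$$q_{1/2,1}=\begin{cases}1&\text{if }y_2<0,\\ y_2&\text{if }0<y_2<3,\\ 2&\text{if }y_2>3,\end{cases}$$
and one of the two one-sided limits at each tie.

Let agent 2 have type $-\lambda^2/2$ and name only agent 1. An equilibrium requires $y_2=\lambda^2(q_{1/2,1}-1/2)$. The right-hand side is positive if $y_2<0$, nonzero if $y_2=0$, and smaller than $y_2$ if $y_2>0$. No equilibrium exists. The extension to weighted networks in that paper therefore needs a continuous definition of the quantile, such as the one above.
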